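\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\O{\Omega}
\def\d{\delta}
\def\l{\lambda}
\def\eps{\varepsilon}
\def\cD{\mathcal D}
\def\cI{\mathcal I}
\def\cJ{\mathcal J}
\def\cK{\mathcal K}
\def\cN{\mathcal N}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\newcommand{\term}[1]{\textbf{\textit{#1}}}

\begin{document}

\title{Driving a swing without chaos\\ \Large A converse to Melnikov's theorem for weak damping and forcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocking the rider's body periodically turns a playground swing into a driven damped pendulum. Whether it then settles into regular oscillations is usually decided by simulation or by approximate criteria. Melnikov's method can detect chaos in such systems, but it does not exclude it. We prove a converse for analytic, non-isochronous oscillators with one degree of freedom and nondegenerate equilibria, under periodic perturbations with negative divergence. If the Melnikov functions of all separatrices are negative and the perturbation is small enough, then every solution that stays below a prescribed energy converges to one of finitely many periodic solutions. The resonances may be degenerate. For the pendulum with damping $\d$ and forcing $A\cos\O t$, it follows that the ratio $A/\d$ at the onset of chaos tends to $\frac4\pi\cosh\frac{\pi\O}2$ as $\d\to0$. For small $\d$ and $\O\ne1$ we list all attractors below this threshold, away from bifurcation values. At $\O=1$ almost every solution converges to a single oscillation up to the sharp limiting ratio $A/\d=3.1855\ldots$, which proves a criterion of Miles for small $\d$. We apply the results to a torque controlled swing and find the limiting chaos threshold for an unbalanced rider. Our smallness bounds on $\d$ are not explicit.
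\medskip

\textbf{Keywords}: driven damped pendulum, Melnikov function, onset of chaos, chain recurrence, Bendixson criterion, subharmonic resonance, orbital stabilization, playground swing
\bigskip

\textbf{MSC}: 34C15 34C25 34C29 37C29 37E30 70K40 70K55 70Q05
\end{abstract}

\newpage

\section{Introduction}

This paper asks when a swing driven by a periodic motion of its rider is guaranteed to settle into regular oscillations. The question comes from the work of Koshkin and Jovanovic \cite{KJ} on torque control of the Case--Swanson model of a seated swinger \cite{CS}. One of their control laws makes the body an autonomous clock. In the steady state the swing then obeys
\begin{equation}\label{Pend}
\ddot\phi+\d\dot\phi+\sin\phi=A\cos\O t.
\end{equation}
They require a stable limit cycle with one dominant frequency and no beats or chaos, a bounded oscillating body angle, and a short transient. Knowing no general result that would secure the first two requirements, they rely on simulations and on a criterion of Miles \cite{Mil}. In the form of \cite[Theorem 4]{KJ}, it predicts regular oscillations when $\d\le0.592$ and
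\begin{equation}\label{Miles}
\sqrt{1-\d^2/2}\le\O\le1,\qquad A\le3.16\,\d\,(1-1.16\,\d^2).
\end{equation}
This criterion rests on a truncated Fourier expansion of a particular periodic solution. It does not say where the other solutions go.

The standard rigorous tool for small $\d$ and $A$ is Melnikov's method \cite{Mel,GH}. It produces periodic solutions near resonances, and a horseshoe when $A/\d$ exceeds
\begin{equation}\label{aInf}
a_\infty(\O):=\frac4\pi\cosh\frac{\pi\O}2.
\end{equation}
Thresholds of this kind are routinely taken as the boundary of chaos, and some methods of chaos suppression consist in raising them \cite{Cha,LR}. But the test works in one direction only. Below the threshold it shows that the primary separatrices of one saddle do not cross. Infinitely many resonances remain, and each of them might carry saddles and tangles of its own.

We supply the other direction. All of our results concern sufficiently small $\d$ and forcing of order $\d$.
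\begin{enumerate}
\item Consider an analytic, non-isochronous oscillator with nondegenerate equilibria, and a periodic perturbation with negative divergence. If the Melnikov functions of all separatrices are negative, then every solution that stays below a prescribed energy converges to one of finitely many periodic solutions (Theorem \ref{Main}). The result is uniform on compact sets of parameters, including the frequency.

\item For \eqref{Pend}, the value \eqref{aInf} is the exact limiting ratio $A/\d$ at the onset of chaos. Below it, for $\O\ne1$ and away from bifurcation values, the periodic solutions found by Melnikov's method and the two near the equilibria make up the entire asymptotic dynamics (Theorem \ref{Census}).

\item At $\O=1$, almost all solutions converge to one oscillation up to the sharp limiting ratio $3.1855\ldots$. In particular, for small $\d$ the conditions \eqref{Miles} do guarantee regular oscillations, from almost every initial state (Theorem \ref{Entrain}).
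\end{enumerate}

The closest earlier work is the theory of quasi-conservative systems of Morozov and Shil'nikov \cite{Mor76,MS,Mor98}. They showed that, away from equilibria and separatrices, only finitely many resonances can trap solutions when the averaged dissipation does not vanish. They described these resonance zones by averaged equations of pendulum type, and Morozov applied the approach to a global study of Duffing's equation. Our division of the phase space follows theirs. The accumulation of subharmonic bifurcations on the homoclinic one was studied in \cite{CHM,GrH}, and passage through resonances is surveyed in \cite{Nei}. Numerical experiments in \cite{BBDGG} indicate that the orbits predicted by perturbation theory account for all attractors of a weakly damped oscillator. What we add is a proof that covers every solution, in all zones at once, with no nondegeneracy assumption on the resonances. To our knowledge this has not been available, even for \eqref{Pend}.

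The main difficulty is inside the resonances. The averaged system there is planar and has negative divergence, so by Bendixson's criterion it has no cycles. However, it is within $O(\d)$ of a conservative system, and its equilibria may be degenerate, so structural stability is of no help. We replace it by a vector field whose zeros are exactly the fixed points of the true return map. The error then becomes a small {\it relative} error, and Bendixson's criterion turns out to tolerate it.
\medskip

We proceed as follows. Section ``Driven swing: equations of motion and Melnikov functions'' sets up the swing and the general class of oscillators. Section ``Bendixson's criterion with a margin'' contains the planar lemma, and Section ``A converse to Melnikov's theorem'' proves the main result. In Section ``Driven damped pendulum: attractors and thresholds'' we specialize to \eqref{Pend}. In Section ``From the pendulum back to the swing'' we treat the full closed loop, including an unbalanced rider. The Conclusions describe what remains open.

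\section{Driven swing: equations of motion and Melnikov functions}

\subsection{The swing under a clock control}

Let $\phi$ be the angle of the swing from the vertical and $\theta$ the angle of the body from the swing's axis. The Lagrangian of the Case--Swanson model is
$$
\mathcal L=\tfrac12\cI(\theta)\dot\phi^2+\cJ(\theta)\dot\phi\dot\theta+\tfrac12I_2\dot\theta^2+\omega_0^2\big(I_1\cos\phi+b\cos(\phi+\theta)\big),
$$
where $\cI=I_1+I_2+2b\cos\theta$ and $\cJ=I_2+b\cos\theta$. Here $I_1,I_2$ are the moments of inertia, $\omega_0^2=g/l_1$, and $b$ measures the imbalance ($b=Nl_1$ in \cite{KJ}). We assume $b^2<I_1I_2$, so that the kinetic energy is positive definite, and $|b|<I_1$. With damping $\alpha>0$ in the upper joint and torque $u$ in the lower one,
\begin{equation}\label{EL}
\frac d{dt}\frac{\partial\mathcal L}{\partial\dot\phi}-\frac{\partial\mathcal L}{\partial\phi}+\alpha\dot\phi=0,\qquad
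\frac d{dt}\frac{\partial\mathcal L}{\partial\dot\theta}-\frac{\partial\mathcal L}{\partial\theta}+\beta\dot\theta=u.
\end{equation}

Following \cite{KJ}, take $\chi=\theta+(1+\mu)\phi$ with $\mu<I_1/I_2$ when $b=0$, or $\chi=\theta-\sigma$ with a fixed posture $\sigma$ for any $b$. In both cases $\ddot\chi$ is affine in $u$ with a nonzero coefficient. So there is a static feedback, the \term{clock control}, that imposes
\begin{equation}\label{Clock}
\ddot\chi+\kappa(\mathcal E-r^2)\dot\chi+\hat\O^2\chi=0,\qquad \mathcal E=\tfrac12\dot\chi^2+\tfrac12\hat\O^2\chi^2,\qquad \kappa,r,\hat\O>0.
\end{equation}
Since $\dot{\mathcal E}=-\kappa(\mathcal E-r^2)\dot\chi^2$, every nonzero solution tends to the exponentially stable cycle $\chi=(r\sqrt2/\hat\O)\cos\hat\O t$.

For $b=0$ the first equation in \eqref{EL} reads $(I_1-\mu I_2)\ddot\phi+\alpha\dot\phi+I_1\omega_0^2\sin\phi=-I_2\ddot\chi$. On the cycle, in the time $\omega_1t$ with $\omega_1^2=I_1\omega_0^2/(I_1-\mu I_2)$, this is \eqref{Pend} with
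\begin{equation}\label{Par}
\d=\frac{\alpha}{(I_1-\mu I_2)\,\omega_1},\qquad A=\frac{I_2\,r\hat\O\sqrt2}{I_1\omega_0^2},\qquad \O=\frac{\hat\O}{\omega_1}.
\end{equation}

\subsection{Weakly damped oscillators}

Let $z=(q,y)$ range over the plane or the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. Let $H=\frac12y^2+V(q)$ and $X_H=(y,-V'(q))$. We assume that $V$ is real analytic with nondegenerate critical points, and that $V\to+\infty$ at infinity in the planar case. We also assume that $H$ is \term{non-isochronous}: the period is not constant on any family of closed orbits. This is automatic if $V$ has a local maximum, because every family then ends on a separatrix. Consider
\begin{equation}\label{Sys}
\dot z=X_H(z)+\d\,Z(z,\O t,\d,\l),
\end{equation}
where $Z$ is real analytic and $2\pi$-periodic in its second argument. The parameters $\l$ range over a compact set $\Lambda$, and $\O>0$ is one of them. Put $T=2\pi/\O$, and let $P$ be the map that advances solutions from time $0$ to time $T$. On the cylinder, periodic solutions include rotating ones.

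The leading term of $\dot H/\d$ is $F(z,t):=dH(z)\cdot Z(z,\O t,0,\l)$. The \term{Melnikov function} of a separatrix $\gamma$ of $X_H$, and that of a closed orbit $\gamma$ with frequency $n\O/m$ in lowest terms, are respectively
$$
M_\gamma(t_0)=\int_{-\infty}^\infty F(\gamma(s),s+t_0)\,ds,\qquad M_\gamma(t_0)=\int_0^{mT}F(\gamma(s),s+t_0)\,ds.
$$
Our hypotheses are that, for every $\l\in\Lambda$:
\begin{itemize}
\item[(D)] $\dv_zZ<0$ everywhere at $\d=0$;
\item[(M)] $M_\gamma(t_0)<0$ for every separatrix $\gamma$ and every $t_0$.
\end{itemize}
In the opposite situation, when $M_\gamma$ has a simple zero for a homoclinic loop $\gamma$, the map $P$ has a horseshoe for all small $\d>0$ \cite[Theorems 4.5.3 and 5.3.5]{GH}.

\subsection{Chain transitive sets}

A nonempty compact set $S$ with $P(S)=S$ is \term{chain transitive} if, for each $\eps>0$, any two of its points, possibly equal, are joined by a sequence $z_0,\dots,z_k$ in $S$ with $k\ge1$ and $|z_{j+1}-P(z_j)|<\eps$. Periodic orbits are examples. A \term{barrier} is a Jordan curve such that $P$ maps the closure of one of its two sides into that open side. We use the following standard facts \cite{Con,HSZ}.
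\begin{itemize}
\item[(C1)] The limit set of a bounded sequence with $|z_{j+1}-P(z_j)|\to0$ is chain transitive.
\item[(C2)] A chain transitive set lies strictly on one side of any barrier.
\item[(C3)] If $W$ is continuous on a chain transitive set $S$, and $W\circ P<W$ on $S$ except at finitely many fixed points, then $S$ is one of those points.
\item[(C4)] For all $m\ge1$ and $\eps>0$, each point of a chain transitive set $S$ is joined to itself by an $\eps$-chain of $P^m$ in $S$.
\end{itemize}

\section{Bendixson's criterion with a margin}

Let $D$ be an open disc in the plane, or an open band $I_-<I<I_+$ on a flat cylinder with coordinates $(I,\psi)$. The outer side of a Jordan curve in $D$ is its exterior if the curve is contractible, and the side of larger $I$ otherwise. Call a $C^1$ vector field \term{dissipative} on $D$ if its flux toward the outer side of every piecewise smooth Jordan curve in $D$ is negative. Such a field has no closed orbits. The next lemma excludes closed curves that follow the field only approximately. We write $J$ for the rotation by $90^\circ$.

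\begin{lemma}\label{Bend}
Let $0<\eta<1$, and let both fields $X\pm\eta JX$ be dissipative on $D$. Let $\cK\subset D$ be a compact set containing finitely many zeros of $X$, and let $z_0\in\cK$ with $X(z_0)\ne0$. Then for some $\eps>0$ there is no piecewise $C^1$ curve $c:[0,t_1]\to\cK$ with $t_1>0$, $c(0)=c(t_1)=z_0$ and
\begin{equation}\label{Cone}
|\dot c-X(c)|\le\tfrac\eta4|X(c)|+\eps.
\end{equation}
\end{lemma}

\begin{proof}
Fix a small disc $B$ centered at $z_0$ on which $|X-X(z_0)|\le\frac1{10}|X(z_0)|$. Surround the zeros of $X$ in $\cK$ by closed discs $B_j\subset D$ of a small radius $\rho$, disjoint from $B$ and from each other. Choose $\eps$ so that $\eps\le\frac\eta{12}|X|$ on $\cK$ outside the concentric discs of radius $\rho/2$.

Suppose that $c$ exists. Outside these smaller discs $|\dot c-X(c)|\le\frac\eta3|X(c)|$. Inscribe in $c$ a closed polygon with a vertex at $z_0$. If it is fine enough, then at each of its points outside the $B_j$ its direction makes with $X$ an acute angle whose tangent is less than $\eta/2$. After a small displacement of the other vertices, distinct edges have finitely many common points.

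Subdivide the edges at these points and at the circles $\partial B_j$, and collapse each $B_j$ to a vertex. The polygon becomes a closed walk in a finite directed graph. Every edge of a closed walk lies on a simple directed cycle. Take such a cycle through an edge leaving $z_0$, and replace each collapsed vertex on it by the chord joining the points of entry and exit. We obtain a Jordan polygon $\Gamma\subset D$ through $z_0$ that crosses each $B_j$ at most once.

Let $e$ be the unit tangent of $\Gamma$, and let $\mathbf n=Je$. Outside the $B_j$ we have $X=|X|(e\cos\varphi+\mathbf n\sin\varphi)$ with $|\tan\varphi|<\eta/2$ and $\cos\varphi>\frac12$. Hence
$$
\pm(X\pm\eta JX)\cdot\mathbf n=|X|(\eta\cos\varphi\pm\sin\varphi)\ge\tfrac\eta4|X|.
$$
Inside $B$ the tangent has a positive component along $X(z_0)$. So $\Gamma$ must leave $B$, and its length in $B$ is at least the radius of $B$. Each chord contributes $O(\rho^2)$ to the flux. Therefore
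$$
\pm\oint_\Gamma(X\pm\eta JX)\cdot\mathbf n\,ds\ge c_0-C\rho^2,
$$
with $c_0>0$ and $C$ independent of $\rho$. For small $\rho$, one of the two fields has positive flux toward one side of $\Gamma$, and the other field toward the other side. One of these sides is the outer one, which contradicts dissipativity.
\end{proof}

\begin{remark}
The fields $X\pm\eta JX$ are rotated vector fields in the sense of Duff \cite{Duff}. The idea that a robust Bendixson criterion forces convergence to equilibria is due to Smith and to Li and Muldowney, see \cite{LM}, who use the closing lemma. What matters here is the size of the margin. If $\dv X\le-\d$ and $DX$ is bounded, then $\eta$ can be taken proportional to $\d$.
\end{remark}

\section{A converse to Melnikov's theorem}

\begin{theorem}\label{Main}
Suppose that \eqref{Sys} satisfies (D) and (M). For every $h$ there are $\d_0>0$ and an integer $m_0$ such that the following holds for all $0<\d<\d_0$ and $\l\in\Lambda$. The map $P$ has finitely many chain transitive sets in $\{H\le h\}$, and each is a periodic orbit whose period divides $m_0$. In particular, every solution that stays in $\{H\le h\}$ for $t\ge0$ converges to one of finitely many $m_0T$-periodic solutions, and $P$ has zero topological entropy on every compact invariant subset of $\{H\le h\}$.
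\end{theorem}

Cut $Z$ off outside $\{H\le h+1\}$, so that $P$ is globally defined. For small $\d$ this does not affect the sets in question. Fix $\l_0\in\Lambda$. A \term{level} is a connected component $L$ of $\{H=e\}$ with $e\le h$. It is a closed orbit, a center, or a union of saddles and separatrices.

Call $L$ \term{tame} if it has a neighborhood $U$, and there is an integer $m$, with the following property. For all $(\d,\l)$ near $(0,\l_0)$ with $\d>0$, only finitely many chain transitive sets meet $U$, and they consist of fixed points of $P^m$. We will show that all levels are tame.

Let $\cD=\partial_t+X_H$ be the derivative along the unperturbed flow. The correctors $w$ below are built at $\l=\l_0$, and are then regarded as fixed functions of $z$ and of the phase $\O t$.

\subsection{Passable levels}

Let $\bar Z$ be the time average of $Z$ at $\d=0$. We first note that
\begin{equation}\label{Flux}
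\text{the flux of $\bar Z$ across every closed orbit, toward higher energy, is negative.}
\end{equation}
For a contractible orbit this follows from (D) and the divergence theorem. For a rotation, apply the divergence theorem to the band between the orbit and the adjacent chain of separatrices at the level $\max V$. The flux across a separatrix $\gamma$ is the mean value of $M_\gamma$, which is negative by (M).

Call a closed orbit \term{passable} if, at $\l_0$, its frequency is an irrational multiple of $\O$, or is a rational multiple and its Melnikov function is everywhere negative.

\begin{lemma}\label{Pass}
A passable orbit $L$ has a neighborhood such that, for $(\d,\l)$ near $(0,\l_0)$ with $\d>0$, each of its points lies on a barrier close to $L$. No chain transitive set meets this neighborhood.
\end{lemma}

\begin{proof}
Let $\varphi^s$ be the flow of $X_H$, and put
\begin{equation}\label{Corr}
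w(z,t)=\int_0^\tau\Big(1-\frac s\tau\Big)F(\varphi^sz,t+s)\,ds,\qquad\text{so that}\qquad F+\cD w=\frac1\tau\int_0^\tau F(\varphi^sz,t+s)\,ds.
\end{equation}
In the rational case take $\tau=mT$. On $L$ the last average is then a value of $M_L/\tau$. In the irrational case it converges, uniformly on $L$ as $\tau\to\infty$, to the flux in \eqref{Flux} divided by the period of $L$. Either way we can make it negative near $L$. Then $W=H+\d w$ satisfies $\dot W\le-c\d$ on a fixed neighborhood of $L$.

For small $\d$, the level sets of $W$ through points of a smaller neighborhood are tori in the extended phase space. Solutions cross them in one direction only, so their sections at $t=0$ are barriers. The last claim follows from (C2).
\end{proof}

The frequency is analytic and nonconstant on each family of closed orbits, so passable orbits are dense. Hence every level has arbitrarily small connected neighborhoods bounded by finitely many passable orbits. We call them \term{guarded}. By Lemma \ref{Pass} and (C2), for $(\d,\l)$ near $(0,\l_0)$ a chain transitive set that comes close to a guarded neighborhood lies in a fixed compact subset of it.

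\subsection{Saddles and nonresonant centers}

\begin{lemma}\label{Sad}
A level $L$ containing saddles is tame. The only chain transitive sets near it are the fixed points that continue the saddles.
\end{lemma}

\begin{proof}
Each saddle $z_j=(q_j,0)\in L$ continues to a hyperbolic $T$-periodic solution $z_j+\d u_j(t,\d,\l)$. Take cutoffs $\rho_j$ with small supports, equal to $1$ near $z_j$, and substitute $z+\d\sum\rho_j(z)u_j$ for $z$. The new perturbation $Z$ is smooth and vanishes at the $z_j$ for all $t,\d,\l$. The function $F$ changes by $\cD$ of a function that vanishes at the saddles, so the Melnikov functions do not change. If $d$ is the distance to the nearest saddle, we now have $Z=O(d)$ and $F=O(d^2)$.

Near $z_j$ we have $\cD[(q-q_j)y]=y^2-(q-q_j)V'(q)\ge cd^2$. Put $w_1=-C\sum\rho_j(q-q_j)y$ with a large constant $C$. Then $F_1:=F+\cD w_1\le-d^2$ near the saddles, and the integral of $F_1$ along a separatrix $\gamma\subset L$ is still $M_\gamma(t_0)$.

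Choose a smooth compactly supported $\rho:\mathbb R\to[0,1]$ that equals $1$ on a long interval. If the interval is long enough, then $F_1(\gamma(s),t)<0$ wherever $\rho(s)<1$. By (M) we also have, for all $t_0$,
$$
\bar F(t_0):=\frac{\int\rho(s)F_1(\gamma(s),s+t_0)\,ds}{\int\rho(s)\,ds}<0.
$$
Define $w_2$ along $\gamma$ by
$$
w_2(\gamma(s),s+t_0)=\int_{-\infty}^s\rho(v)\big[\bar F(t_0)-F_1(\gamma(v),v+t_0)\big]\,dv.
$$
It is periodic in time and vanishes for large $|s|$. Along $\gamma$ it satisfies $F_1+\cD w_2=(1-\rho)F_1+\rho\bar F<0$.

Do this for each separatrix in $L$, and extend $w_2$ smoothly to a neighborhood of $L$, keeping it zero near the saddles. For $w=w_1+w_2$ we get $F+\cD w\le-cd^2$ near $L$. Since $w$ vanishes to second order at the saddles, $W=H+\d w$ satisfies
$$
\dot W=\d(F+\cD w)+O(\d^2d^2)\le-\tfrac c2\d d^2
$$
for $(\d,\l)$ near $(0,\l_0)$. Apply (C3) in a small guarded neighborhood of $L$.
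\end{proof}

\begin{lemma}\label{Cen}
A center whose linear frequency $\omega$ is an irrational multiple of $\O$ at $\l_0$ is tame.
\end{lemma}

\begin{proof}
The center continues to a $T$-periodic solution. Translating it to the origin preserves (D) and makes $Z$ vanish there. In linear coordinates in which the quadratic part of $H$ is $\frac\omega2|z|^2$, we have $F=\omega z\cdot B(t)z+O(|z|^3)$ with $\tr B<0$.

The long time averages of this quadratic form along the linearized flow converge to $\frac\omega2\overline{\tr B}\,|z|^2$, where the bar denotes the time average. Apply \eqref{Corr} to the quadratic form and the linearized flow. For large $\tau$ it gives a quadratic form $w$ with $F+\cD w\le-c|z|^2$ near the origin. We conclude as in Lemma \ref{Sad}.
\end{proof}

\subsection{Resonances}

\begin{lemma}\label{Res}
Let $L$ be a closed orbit or a center whose frequency at $\l_0$ is $n\O/m$. Then $L$ is tame, with this $m$.
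\end{lemma}

\begin{proof}
{\it Step 1: averaging.} Near $L$ choose area preserving coordinates in which $X_H=\omega(I)X_1$. For a closed orbit these are action-angle coordinates, with $X_1=\partial_\psi$. For a center they are Cartesian coordinates in which $I$ is half the squared radius and $X_1$ generates the rotations \cite{Vey}. In the frame that rotates with frequency $n\O/m$, the system is
$$
\dot\zeta=\nu X_1+\d Z^*(\zeta,t,\d),\qquad \nu=\omega(I)-n\O/m,
$$
and has period $\tau=mT$. Let $Y$ be the time average of $Z^*$ at $\d=0$, and let $Z^\circ=Z^*|_{\d=0}-Y$. Rotations preserve area and the circles $I=\mathrm{const}$. So $\dv Y\le-c$ by (D). If $L$ is a closed orbit, the flux of $Y$ across these circles is also at most $-c$, by \eqref{Flux}.

Put $\ad v=[\nu X_1,v]=\nu[X_1,v]-d\nu(v)X_1$. Since $d\nu(X_1)=0$, the field $\ad^2v$ is $\nu$ times a smooth field, and $\ad^3v$ is $\nu^2$ times a smooth field. Let $\partial_t^{-1}$ denote the antiderivative with zero mean, and set
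$$
v=\partial_t^{-1}Z^\circ-\ad\partial_t^{-2}Z^\circ+\ad^2\partial_t^{-3}Z^\circ,\qquad\text{so that}\qquad(\partial_t+\ad)v=Z^\circ+\ad^3\partial_t^{-3}Z^\circ.
$$
Substituting $\zeta+\d v(\zeta,t)$ for $\zeta$ gives
\begin{equation}\label{Avg}
\dot\zeta=X(\zeta)+\d\nu^2Y_1+\d^2Y_2,\qquad X:=\nu X_1+\d Y,
\end{equation}
where $Y_1,Y_2$ are $\tau$-periodic and have bounded derivatives. The period map $\hat P$ of \eqref{Avg} is conjugate to $P^m$.

Let $\eps>0$ be a small number, to be fixed independently of $\d$. Take a guarded neighborhood $D$ of $L$ with area less than $\eps$. Take it so small, and $(\d,\l)$ so close to $(0,\l_0)$, that $|\nu|+\d<\eps$ on a neighborhood of its closure. The constants below do not depend on $\eps$, $D$ or $\d$. The remainder in \eqref{Avg} has $C^1$ norm at most $C\eps\d$. If $\Phi^t$ is the flow of $X$, Gronwall's inequality gives
\begin{equation}\label{Close}
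\|\hat P-\Phi^\tau\|_{C^1(D)}\le C\eps\d.
\end{equation}

{\it Step 2: a field with the right zeros.} From $X(\Phi^t\zeta)=D\Phi^t(\zeta)X(\zeta)$ we get
\begin{equation}\label{Qid}
\Phi^\tau(\zeta)-\zeta=Q(\zeta)X(\zeta),\qquad Q:=\int_0^\tau D\Phi^t\,dt.
\end{equation}
We have $X=O(\eps)$ and $DX=\cN+O(\eps)$, where $\cN=X_1\otimes d\nu$ satisfies $\cN^2=0$. Hence $Q=\tau(\mathrm{Id}+\frac\tau2\cN)+O(\eps)$. So $Q$ is invertible, and $Q^{-1}$ is bounded in $C^1$. Define
$$
\tilde X:=Q^{-1}(\hat P-\mathrm{id}).
$$
Its zeros are the fixed points of $\hat P$. By \eqref{Close} and \eqref{Qid}, $\|\tilde X-X\|_{C^1(D)}\le C\eps\d$.

Set $\eta=c_1\d$. Both fields $\tilde X\pm\eta J\tilde X$ have divergence between $-C\d$ and $-c\d+C(\eps\d+\eta)$. If $D$ is a band, their flux across a circle $I=\mathrm{const}$ is at most $-c\d+C(\eps\d+\eta)$. Their flux across any other noncontractible Jordan curve in $D$ differs from this by at most $C\eps\d$, by the divergence theorem. Fix $c_1$ small. For all small $\eps$, both fields are then dissipative on $D$, and so is their average $\tilde X$.

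{\it Step 3: the zeros are finite in number.} Since $D$ is guarded, the fixed points of $\hat P$ in $D$ form a compact set. At each of them $D\hat P-\mathrm{Id}=Q\,D\tilde X\ne0$, because $\dv\tilde X<0$. In the original coordinates $P^m$ is analytic, so near a fixed point one component of $P^m-\mathrm{id}$ vanishes exactly on an analytic arc. The other component either has an isolated zero on this arc or vanishes on all of it.

Thus the non-isolated fixed points form a compact one-dimensional manifold. A component of it would be a Jordan curve on which $\tilde X=0$, contrary to dissipativity. So $\tilde X$ has finitely many zeros in $D$.

{\it Step 4: orbits of $\hat P$ follow $\tilde X$.} Let $S$ be a chain transitive set that meets $D$. It lies in a fixed compact subset of $D$. The flow $\tilde\Phi^t$ of $\tilde X$ changes $I$ by $O(\d)$ in time $\tau$, so all curves below stay in a compact set $\cK\subset D$.

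Define $\tilde Q$ from $\tilde\Phi^t$ as in \eqref{Qid}. Gronwall's inequality gives $|Q-\tilde Q|\le C\eps\d$ on $S$. For $\zeta\in S$ it follows that
$$
|\hat P(\zeta)-\tilde\Phi^\tau(\zeta)|=|(Q-\tilde Q)\tilde X(\zeta)|\le C\eps\d\,|\tilde X(\zeta)|.
$$
The curve $c(t)=\tilde\Phi^t(\zeta)+\frac t\tau\big(\hat P(\zeta)-\tilde\Phi^\tau(\zeta)\big)$, $0\le t\le\tau$, joins $\zeta$ to $\hat P(\zeta)$. Since $D\tilde X$ is bounded, $|\tilde X(c(t))|$ is comparable to $|\tilde X(\zeta)|$, and therefore
$$
|\dot c-\tilde X(c)|\le C\eps\d\,|\tilde X(c)|.
$$
Now fix $\eps$ so small that $C\eps\d\le\eta/4$.

By (C4), any $\zeta_0\in S$ lies on closed chains of $\hat P$ in $S$ with arbitrarily small jumps. Join the curves $c$ along such a chain, spreading each jump linearly over its time interval. This gives closed curves through $\zeta_0$ that satisfy \eqref{Cone} for $\tilde X$, with an arbitrarily small additive constant. By Lemma \ref{Bend}, $\tilde X(\zeta_0)=0$. So $S$ lies in the finite set of fixed points of $P^m$ found in Step 3.
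\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
By Lemmas \ref{Pass}--\ref{Res}, every level is tame for every $\l_0$. Cover the compact set $\{H\le h\}\times\Lambda$ by finitely many of the resulting neighborhoods, and let $m_0$ be a common multiple of their integers $m$. A finite chain transitive set is a single periodic orbit, which gives the first claim.

Convergence of solutions follows from (C1). The support of an ergodic invariant measure is the limit set of an orbit, so it is a periodic orbit. By the variational principle the entropy is zero.
\end{proof}

\begin{remark}
Fields that approximate a near-identity map and share its fixed points also appear in \cite{GV}. Note that Step 1 uses only first order averaging in $\d$, and that Lemma \ref{Res} assumes neither $\omega'(I)\ne0$ nor simple zeros of $M_L$. This is why the theorem stays uniform when periodic solutions are born or collide. Some hypothesis like (D) is needed, since a weakly forced van der Pol oscillator has an invariant torus and no separatrix at all.
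\end{remark}

\section{Driven damped pendulum: attractors and thresholds}

Put $A=a\d$ in \eqref{Pend}, and consider it on the cylinder. Then $H=\frac12y^2-\cos\phi$ and $Z=(0,-y+a\cos\O t)$, so (D) holds. Since $\dot H=\d y(a\cos\O t-y)$, every solution enters and stays in $\{H\le a^2/2+2\}$. All compact invariant sets lie there too.

The Melnikov functions are classical, and we recall their computation. On the separatrices $y=\pm2\sech s$, which gives
\begin{equation}\label{MHom}
M_\pm(t_0)=-8\pm2\pi a\sech\frac{\pi\O}2\cos\O t_0.
\end{equation}
So (M) holds exactly when $a<a_\infty(\O)$.

Let $K,E$ be the complete elliptic integrals of modulus $k$, and $K',E'$ those of modulus $k'=\sqrt{1-k^2}$. Oscillations have $y=2k\operatorname{cn}s$ and period $4K$. Rotations have $y=\pm\frac2k\operatorname{dn}\frac sk$ and period $2kK$. By the Fourier series of $\operatorname{cn}$ and $\operatorname{dn}$ \cite[22.11]{DLMF}, the forcing contributes to the Melnikov function only if the period is $mT$, with $m$ odd in the case of oscillations. In these cases we have, respectively,
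\begin{align}\label{MSub}
\begin{split}
M(t_0)&=-16(E-k'^2K)+4\pi a\sech(\O K')\cos\O t_0,\\
M(t_0)&=-8E/k\pm2\pi a\sech(\O kK')\cos\O t_0.
\end{split}
\end{align}
For all other resonant orbits $M$ is a negative constant. The functions \eqref{MSub} acquire zeros when $a$ reaches
\begin{align*}
a_m^{\rm osc}(\O)&=\frac4\pi(E-k'^2K)\cosh(\O K'),&&\text{where } K=\frac{\pi m}{2\O},\quad m>\O\text{ odd},\\
a_m^{\rm rot}(\O)&=\frac{4E}{\pi k}\cosh(\O kK'),&&\text{where } kK=\frac{\pi m}{\O},\quad m\ge1.
\end{align*}
Both sequences tend to $a_\infty(\O)$. Let $a_*(\O)$ be the infimum of all their terms.

\begin{theorem}\label{Census}
(a) For every compact subset of $\{(\O,a):\O>0,\ 0\le a<a_\infty(\O)\}$ there is $\d_0>0$ such that, for $0<\d<\d_0$ and $(\O,a)$ in this subset, every solution of \eqref{Pend} converges to one of finitely many periodic solutions. If $A_c(\d,\O)$ is the infimum of amplitudes $A\ge0$ for which $P$ has positive entropy on a compact invariant set, then
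$$
\lim_{\d\to0}\frac{A_c(\d,\O)}\d=\frac4\pi\cosh\frac{\pi\O}2.
$$

(b) Fix $\O\ne1$ and $0\le a<a_\infty(\O)$, with $a$ different from all $a_m^{\rm osc}$ and $a_m^{\rm rot}$. For small $\d$ the chain transitive sets of $P$ are exactly the following hyperbolic periodic orbits:
\begin{itemize}
\item a fixed sink near the lower equilibrium and a fixed saddle near the upper one;
\item one oscillating sink and one oscillating saddle of period $m$, for each $m$ with $a_m^{\rm osc}<a$;
\item one rotating sink and one rotating saddle of period $m$ in each direction, for each $m$ with $a_m^{\rm rot}<a$.
\end{itemize}
Almost every solution converges to one of the sinks. In particular, there is a single sink if $a<a_*(\O)$.
\end{theorem}

\begin{proof}
(a) The first claim is Theorem \ref{Main}, which also gives $\liminf A_c/\d\ge a_\infty$. For $a>a_\infty$ the functions \eqref{MHom} have simple zeros, so there is a horseshoe for small $\d$.

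(b) We go through the levels and then use compactness. Lemma \ref{Sad} gives the upper saddle. All closed orbits are passable, except the finitely many whose thresholds are below $a$.

Let $I=I_*$ be one of these. By Lemma \ref{Res} we only need to count the fixed points of $P^m$ near it. In action-angle coordinates $P^m$ has the form
$$
I\mapsto I+\d\big[M(-\psi/\omega_*)/\omega_*+O(|I-I_*|+\d)\big],\qquad \psi\mapsto\psi+mT(\omega(I)-\omega_*)+O(\d),
$$
where $\omega_*=\omega(I_*)=\O/m$. The periods $4K$ and $2kK$ have positive derivatives, so $\omega'(I_*)\ne0$. The second fixed point equation therefore gives $I=I_*+O(\d)$ as a function of $\psi$. The first then becomes $M+O(\d)=0$, with a $C^1$ small error.

By \eqref{MSub}, $M$ has $2m$ simple zeros on the circle, and each gives exactly one fixed point. At these points $\det(DP^m-\mathrm{Id})$ is a nonzero constant times $\d M'$, up to $O(\d^2)$, so its sign alternates. Also $\det DP^m=e^{-\d mT}$ and $\tr DP^m=2+O(\d)$. Hence the points are alternately sinks and saddles. Since $P$ is close to the rotation by $2\pi/m$, they form one orbit of each kind.

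It remains to treat the center, which may be resonant. On $T$-periodic continuous functions the operator $\mathcal A=\partial_t^2+\d\partial_t+1$ has an inverse of norm $O(1/\d)$. Because $\O\ne1$, we have $\mathcal A^{-1}(A\cos\O t)=O(\d)$. The map $\phi\mapsto\mathcal A^{-1}(A\cos\O t+\phi-\sin\phi)$ is then a contraction of the ball of radius $\d$ around this function. This gives a $T$-periodic solution $\phi_0=O(\d)$.

For $x=\phi-\phi_0$ we get $\ddot x+\d\dot x+\sin x=O(\d x^2+\d^2|x|)$. The function $W=\frac12\dot x^2+1-\cos x+\frac\d2x\dot x$ then satisfies $\dot W\le-\frac\d4(x^2+\dot x^2)$ on a fixed neighborhood of the origin. So $\phi_0$ is a sink, and by (C3) it is the only chain transitive set there.

Finally, the stable manifolds of the finitely many saddles are curves, and have measure zero.
\end{proof}

The case left out of part (b) is the resonant one, which is the natural choice for a swinger.

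\begin{theorem}\label{Entrain}
We have $a_*(1)=a_3^{\rm osc}(1)=3.1855\ldots$, that is,
$$
a_*(1)=\frac4\pi(E-k'^2K)\cosh K'\quad\text{at}\quad K=\frac{3\pi}2.
$$
For every $a'<a_*(1)$ there is $\d_0>0$ such that, if
$$
0<\d<\d_0,\qquad0\le A\le a'\d,\qquad\sqrt{1-\d^2/2}\le\O\le1+\d_0,
$$
then every solution of \eqref{Pend} converges to a $T$-periodic sink near the lower equilibrium or to a $T$-periodic saddle near the upper one. Almost every solution converges to the sink. This applies in particular under \eqref{Miles} when $\d$ is small.

If in addition $A/\d>0$ is fixed and $\O\le1+\d$, the sink is a sinusoid of frequency $\O$ and amplitude $(8A)^{1/3}(1+o(1))$, up to an error $O(\d)$.

The constant is sharp. For fixed $A/\d>a_*(1)$, small $\d$ and $\O$ near $1$, there is also a sink of period $3T$.
\end{theorem}

\begin{proof}
{\it The constant.} We use the formulas for derivatives of $K$ and $E$ \cite[19.4]{DLMF}. From $\frac d{dk}(E-k'^2K)=kK$ we get $E-k'^2K\le\frac12k^2K$. Likewise $E'-k^2K'\le\frac12k'^2K'$, so $-\frac{dK'}{dk}=\frac{E'-k^2K'}{kk'^2}\le\frac{K'}{2k}$. Hence
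$$
\frac d{dk}\log\big[(E-k'^2K)\cosh K'\big]\ge\frac2k-\frac{K'}{2k}.
$$
For $K\ge3\pi/2$, the inequality $K+\log k'\le\pi/2$ \cite[19.9.1]{DLMF} gives $k'\le e^{-\pi}$. Then $K'<4$, and the derivative is positive. Thus $a_3^{\rm osc}(1)<a_5^{\rm osc}(1)<\dots<a_\infty(1)$.

For rotations, $\frac d{dk}\log\frac Ek=-\frac K{kE}\le-\frac1k$, while $0\le\frac d{dk}(kK')=\frac{K'-E'}{k'^2}\le\frac\pi{4k}$. So $\frac Ek\cosh(kK')$ decreases in $k$, and $a_m^{\rm rot}(1)>a_\infty(1)$ for all $m$. This identifies $a_*(1)$. The decimal value is a numerical evaluation of the formula. For the comparison with \eqref{Miles} it is enough that $E>1$ and $K'>\pi/2$ give
$$
a_*(1)>a_\infty(1)\big(1-\tfrac{3\pi}2e^{-2\pi}\big)>3.16.
$$

{\it Convergence.} For $\O=1$ and $0\le a\le a'$ every closed orbit is passable, and (M) holds. The center is resonant with $m=1$. Apply Lemmas \ref{Pass}, \ref{Sad} and \ref{Res}, and use compactness. For small $\d$ and $\O$ near $1$, the only chain transitive sets are the upper saddle and fixed points of $P$ in an arbitrarily small neighborhood of the center. There is at least one of the latter, because a barrier around the center traps solutions.

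The difference $x$ of two such periodic solutions satisfies
\begin{equation}\label{Hill}
\ddot x+\d\dot x+(1-e(t))x=0,\qquad0\le e\le\tfrac14.
\end{equation}
We show that \eqref{Hill} has no nonzero $T$-periodic solution. Write $\langle\cdot\rangle$ for the mean over a period. Averaging \eqref{Hill} gives $\langle x\rangle=\langle ex\rangle$, so $\langle x\rangle^2\le\frac14\langle ex^2\rangle$. Multiply \eqref{Hill} by $x$, and use Wirtinger's inequality together with $\O^{-2}-1\le\d^2$:
$$
\langle ex^2\rangle=\langle x^2\rangle-\langle\dot x^2\rangle\le\langle x\rangle^2+\d^2\langle\dot x^2\rangle.
$$
Multiplying by $\dot x$ gives $\d\langle\dot x^2\rangle=\langle ex\dot x\rangle$, so $\d^2\langle\dot x^2\rangle\le\frac14\langle ex^2\rangle$. Altogether $\langle ex^2\rangle\le\frac12\langle ex^2\rangle$. Hence $\dot x=0$, and then $x=0$. The fixed point is unique.

Its variational equation also has the form \eqref{Hill}. Replace $e$ by $se$ with $0\le s\le1$. We have just seen that $1$ is never a multiplier. Neither is $-1$, since the monodromy matrix is near the identity. Nonreal multipliers have modulus $e^{-\d T/2}$. At $s=0$ both multipliers are inside the unit circle, so they remain there at $s=1$, and the fixed point is a sink. The stable manifold of the saddle has measure zero.

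{\it Amplitude.} Let $\operatorname{Re}(ce^{i\O t})$ be the first harmonic of the sink. On the complementary harmonics $\partial_t^2+\d\partial_t+1$ has a bounded inverse, so their sum is $O(|c|^3)$. The first harmonic of \eqref{Pend} reads
$$
(1-\O^2+i\d\O)c-\tfrac18|c|^2c+O(|c|^5)=A.
$$
As $c$ is small and $\O-1=O(\d)$, this gives first $c=O(\d^{1/3})$ and then $|c|^3=8A+O(\d^{4/3})$.

{\it Sharpness.} For $a>a_3^{\rm osc}(1)$ and $\O$ near $1$, the first function in \eqref{MSub} with $m=3$ has simple zeros. The local count in the proof of Theorem \ref{Census} gives a sink of period $3T$.
\end{proof}

\begin{remark}
At $\O=1$ the three constants are close but different. Miles's value is $3.16$, the unique attractor is lost at $3.1855\ldots$, and chaos begins at $a_\infty(1)=3.1947\ldots$. In the limit of weak damping, regular swinging thus ends with the birth of a distant subharmonic that swings almost to the top. It does not end with a period doubling of the basic oscillation.
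\end{remark}

\section{From the pendulum back to the swing}

The closed loop \eqref{EL}, \eqref{Clock} is four-dimensional, and it reduces to a periodically forced oscillator only asymptotically. This is the reason for stating Theorem \ref{Main} in terms of chain transitive sets.

For an unbalanced rider take $\chi=\theta-\sigma$. On the cycle of the clock, the body oscillates about $\sigma$ with amplitude $\Theta=r\sqrt2/\hat\O$. Write $I_1+be^{i\theta}=R(\theta)e^{i\xi(\theta)}$, and define
$$
\omega_\sigma^2=\frac{\omega_0^2R}{\cI},\qquad c_1=-b\sin\sigma\Big(\frac2{\cI}+\frac{I_1}{R^2}\Big),\qquad c_2=\frac{(I_1I_2-b^2)(I_1+b\cos\sigma)}{\cI R^2},
$$
with $\cI$ and $R$ evaluated at $\sigma$. The dimensionless damping and frequency are $\d=\alpha/(\cI(\sigma)\omega_\sigma)$ and $\O=\hat\O/\omega_\sigma$. Put
\begin{equation}\label{Unbal}
\vartheta_\infty:=\frac4{\pi\O^2}\left(\frac{c_1^2}{\sinh^2(\pi\O/2)}+\frac{c_2^2}{\cosh^2(\pi\O/2)}\right)^{-1/2}.
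\end{equation}

\begin{theorem}\label{Swing}
Let the swing \eqref{EL} be driven by the clock control, with any gain $\kappa>0$.

(a) Let $b=0$. Suppose that the parameters \eqref{Par} lie in the range of convergence of Theorem \ref{Entrain}, or in that of Theorem \ref{Census}(b) with $a<a_*(\O)$. Then the closed loop has an exponentially stable limit cycle that attracts almost every initial state $(\phi\bmod2\pi,\dot\phi,\chi,\dot\chi)$. On it both $\phi$ and $\theta$ are bounded and have the period of the clock.

(b) Let $\chi=\theta-\sigma$, and fix $I_1,I_2,b,\sigma$ and $\O$. For every $\vartheta'<\vartheta_\infty$ there is $\d_0>0$ such that, if $0<\d<\d_0$ and $\Theta\le\vartheta'\d$, every closed loop trajectory converges to one of finitely many closed orbits or equilibria. For fixed $\Theta/\d>\vartheta_\infty$ and small $\d$, the closed loop has a horseshoe.
\end{theorem}

\begin{proof}
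If $\chi\equiv0$, the swing is an unforced damped pendulum and tends to an equilibrium. Otherwise the clock tends to its cycle. The state of the swing stays bounded, because its momentum obeys a linearly damped equation with bounded forcing. Sample this state at the successive maxima of $\chi$. The samples satisfy $|z_{j+1}-P(z_j)|\to0$, where $P$ is the period map of the swing driven by the cycle. By (C1), their limit set is chain transitive for $P$.

(a) The limit set is the sink or the saddle of \eqref{Pend}. The closed loop is a cascade, so the multipliers of the corresponding closed orbits are those of the pendulum together with those of the clock. Thus one closed orbit is exponentially stable, and the other has a stable manifold of codimension one. That manifold and the set $\chi=\dot\chi=0$ have measure zero. On the stable orbit $\phi$ does not rotate, so $\theta=\chi-(1+\mu)\phi$ is periodic.

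(b) The momentum $p=\cI\dot\phi+\cJ\dot\theta$ satisfies $\dot p=-\omega_0^2R\sin(\phi+\xi)-\alpha\dot\phi$. Let $G'=\cJ/\cI$ and $G(\sigma)=0$. Put $q=\phi+G(\theta)+\xi(\sigma)$ and $y=p/(\cI(\sigma)\omega_\sigma)$. In the time $\omega_\sigma t$,
$$
\dot q=\frac{\cI(\sigma)}{\cI(\theta)}\,y,\qquad
\dot y=-\frac{R(\theta)}{R(\sigma)}\sin\big(q+\xi(\theta)-\xi(\sigma)-G(\theta)\big)-\d\big(\dot q-G'(\theta)\dot\theta\big).
$$
On the cycle $\theta=\sigma+\vartheta\d\cos\O t$, where $\vartheta=\Theta/\d$. So this is a system \eqref{Sys} with $H=\frac12y^2-\cos q$ and $\dv Z=-1$ at $\d=0$. Moreover $\dot H\le\d(-\frac12y^2+C|y|)$ for small $\d$, so all compact invariant sets lie below an energy that does not depend on $\d$.

Differentiation gives $(\log\cI R)'(\sigma)=c_1$ and $(G-\xi)'(\sigma)=c_2$. Hence
$$
F=-y^2-\vartheta y\,(c_1\sin q-c_2\cos q)\cos\O t.
$$
On the separatrices $1+\cos q=2\sech^2s$ and $\sin q=\pm2\sech s\tanh s$. Integrating by parts, we find
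$$
M_\pm(t_0)=-8+2\pi\vartheta\O^2\left(\frac{c_1\sin\O t_0}{\sinh(\pi\O/2)}\pm\frac{c_2\cos\O t_0}{\cosh(\pi\O/2)}\right).
$$
These functions are negative for $\vartheta<\vartheta_\infty$, so Theorem \ref{Main} applies with $\vartheta\in[0,\vartheta']$. For $\vartheta>\vartheta_\infty$ they have simple zeros, which gives the horseshoe.
\end{proof}

\begin{remark}
The coefficient $c_1$ describes parametric pumping by the displacement of the center of mass, and $c_2$ describes direct pumping by the transfer of angular momentum. These are the two mechanisms discussed in \cite{CS,KJ}. For the onset of chaos at weak damping, \eqref{Unbal} shows that they add in quadrature.
\end{remark}

\section{Conclusions}

For weakly forced oscillators with negative divergence, negative Melnikov functions on the separatrices rule out chaos and quasiperiodic motion throughout any prescribed energy range, once the perturbation is small enough. For the pendulum and the swing this makes Melnikov's value the exact limiting threshold of chaos. For the pendulum we also obtained a sharp condition for a single oscillation to attract almost everything. In this regime it guarantees the regular motion sought in \cite{KJ} for the balanced swing.

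\subsection{Size of the damping}

Our bounds $\d_0$ come from compactness, and they deteriorate near the thresholds. We have therefore proved \eqref{Miles} only for small $\d$, and not on the whole range $\d\le0.592$. The Lyapunov functions and the margin in Lemma \ref{Bend} are constructive, so a computer assisted version with numerical bounds seems feasible.

\subsection{Transients and large amplitudes}

Within the range of Theorem \ref{Entrain}, any beats are transient. They can be long, however. The product of the multipliers is $e^{-\d T}$, so the slowest mode decays no faster than $e^{-\d t/2}$, and a short transient is impossible in this regime.

Lemma \ref{Pass} reveals another limitation of clock controls. With forcing of order $\d$ at a fixed frequency, a swing that starts at rest is trapped by a barrier around the lower equilibrium. Large resonant oscillations may exist, but a weak drive can start them only if it varies its frequency or responds to the motion of the swing.

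\subsection{Beyond the threshold}

A horseshoe need not attract. Our results do not say whether almost every solution is still asymptotically periodic for typical $A/\d$ above $a_\infty$. Nor do they give the size of the correction $A_c(\d,\O)-a_\infty(\O)\d$. Both questions involve resonances whose order grows as $\d\to0$, and for those the averaging in Lemma \ref{Res} is no longer uniform.

\end{document}
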